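# Linear programming over cyclotomic integers of large order, with applications to circulant constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler and Beling showed that linear programs (LPs) whose coefficients are real integer combinations of $p$th roots of unity can be solved in time polynomial in $p$ and the size of the data. We replace $p$ by additive parameters of the set $E$ of exponents that occur in the input. First, with $p$ and the exponents written in binary, the problem can be solved exactly on a Turing machine in time polynomial in the input length and the *width* of $E$. The width measures the smallest sum of a progression and a subgroup that covers $E$. It never exceeds $p$, and it can be 3 when the field degree is exponential in the input length. Second, in the real-number model and for arbitrary real objective and right-hand side, we bound the iterations of an interior point method with the size of an iterated sumset of $E$ in place of $p$. This bound is independent of $p$ when the matrix involves a fixed number of distinct roots of unity. The first result extends to a single radical of large index, and the second to a fixed number of arbitrary real parameters.

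*Key words:* Linear programming, algebraic numbers, bit complexity, interior point methods, circulant matrices, sumsets.

## 1. Introduction

How much harder does linear programming become when the coefficients are irrational? For rational data, Khachiyan [12] gave a polynomial algorithm, and Tardos [21] made the number of operations independent of the objective and right-hand side. Adler and Beling [1] studied the problem

$$\text{(P)}\qquad \min\ c^{\mathrm T}x\quad\text{s.t.}\quad Ax=b,\quad x\ge 0,$$

with $A$ of size $m\times n$, over the real members of the ring $W_p=\mathbb Z[\omega]$, where $\omega=\mathrm e^{2\pi\mathrm i/p}$. Their main theorem [1, Theorem 4.2] combines an interior point method with Tardos' scheme. It solves (P) in a number of real operations polynomial in $p$, $n$, and the encoding size of $A$.

A number such as $\omega^a+\omega^{-a}$ takes only $O(\log p)$ bits to write down, so a bound polynomial in $p$ can be exponential in the length of the input. If all real operations have unit cost and any algorithm is allowed, this is no longer an issue. A strongly polynomial algorithm for all real LPs was given by OpenAI [16], and Li, Tang, and Fang [13] reduced its exponent to 50. Two questions are left unanswered by that work:

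(A) Can the dependence on $p$ be reduced when bit operations are counted?

(B) Can it be reduced for interior point methods, which are not strongly polynomial in general [3]?

For (A), the best bounds we know of are polynomial in the degree of the field generated by the coefficients (Adler and Beling [2], Beling [6]). For an odd prime $p$, the single coefficient $2\cos(2\pi/p)$ already has degree $(p-1)/2$. The algorithms of [13, 16] control bit lengths for rational inputs, and they treat a comparison of irrational numbers as one step. Elder [10] makes the same point about square roots.

For (B), Vavasis and Ye [22] bounded the iterations in terms of a condition number $\bar\chi_A$. Dadush, Huiberts, Natura, and Végh [7] improved the bound to $O(n^{2.5}\log n\log(\bar\chi_A+n))$; see also [9]. Over $W_p$, the available general estimate for $\log\bar\chi_A$ is linear in $p$. Improving it runs into Myerson's problem [15] of how small a nonzero sum of a few roots of unity can be. Allamigeon, Dadush, Loho, Natura, and Végh [4] gave a method governed by the shape of the central path, which was applied in [8] to matrices with two nonzero entries per column.

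In this paper we answer both questions in terms of the set $E\subseteq\mathbb Z_p$ of exponents used by the coefficients.

- **Bit operations (Theorem 3.1).** Problem (P) is solvable in time polynomial in the input length and the width $w(E)\le p$. For instances of polynomial width, the dependence on $p$ drops to a polynomial in $\log p$.
- **Iterations (Theorem 4.2).** For all real $b$ and $c$, the factor $p$ in the iteration count can be replaced, up to a logarithm, by the size of a sumset $E+\dots+E$. If $A$ involves a fixed number $k$ of distinct roots of unity, the count is $\tilde O(n^{1.5}m^{k+1}L)$ for every $p$. Here $L$ is essentially the representation size of $A$ used in [1].

We do not obtain bit complexity polynomial in $\log p$ for arbitrary $E$. Section 6 explains the obstacle.

The two proofs use different tools. The first moves a root of unity to a nearby rational point of the unit circle without changing the sign of any minor. Sign-preserving replacement of data goes back to Frank and Tardos [11]. The required separation comes from Baker's theory, a standard device that is used algorithmically in [17], for example.

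The second proof allows minors to be extremely small, and counts only how many different orders of magnitude the vertices can have. It starts from a version of a lemma of Goemans (see [18]) and passes to quotients by the argument behind Ruzsa's triangle inequality (see [20]). The algorithm is that of [4], with the initialization of [22]; the bound on its iterations is our contribution.

Section 2 states the consequences for circulant constraints. Section 3 treats question (A) and Section 4 treats question (B). Section 5 extends the results to radicals and to real parameters, and Section 6 contains some remarks.

## 2. Linear programming with circulant constraints

A real circulant matrix $C$ of order $p$ is diagonalized by the Fourier matrix. A consistent system $Cx=b$ therefore prescribes the Fourier coefficients of $x$ on the set $S$ of frequencies at which $C$ has a nonzero eigenvalue.

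In an imaging problem the grid size $p$ may be very large, while the instrument passes few frequencies and the signal is known to vanish outside a small set $U\subseteq\mathbb Z_p$. This leads to the problem

$$\text{(C)}\qquad \min\ \sum_{t\in U}c_tx_t\quad\text{s.t.}\quad \sum_{t\in U}\omega^{jt}x_t=\beta_j\ \ (j\in S),\quad x\ge0 .$$

The input consists of $p$, the lists $S$ and $U$, and the vectors $\beta$ and $c$. The case $U=\mathbb Z_p$ is the circulant LP of [1].

**Definition.** For an integer $f\ge1$, an *$f$-progression* is a set $\{ja \bmod p: |j|\le f\}$ with $a\in\mathbb Z$.

**Theorem 2.1.** *Suppose that each of $S$ and $U$ lies in an $f$-progression, that $c$ is rational, and that $\beta$ has entries in $\mathbb Q(\mathrm i)$. Then* (C) *can be solved on a Turing machine in time polynomial in $f$ and the binary length of the input.*

**Theorem 2.2.** *Fix $r$. Suppose that each of $S$ and $U$ is covered by $r$ translates of an $f$-progression. Then, in the real-number model, an interior point method solves* (C) *in a number of iterations bounded by a polynomial in $f$, independently of $p$, $\beta$, and $c$.*

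The proofs appear at the ends of Sections 3 and 4. Both use the following form of (C). Take twice the real and imaginary parts of each equation. The matrix entries become $\omega^{jt}+\omega^{-jt}$ and $-\mathrm i\omega^{jt}+\mathrm i\omega^{-jt}$. These are real members of $W_{4p}$, with exponents of the form $\pm4jt+lp$.

## 3. Bit complexity of LP over the cyclotomic integers

A *combination of norm at most $H$* of some given numbers is a linear combination of them with integer coefficients whose absolute values sum to at most $H$. The norm of an integer polynomial is understood in the same way. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

In this section all entries of $A$, $b$, and $c$ are real members of $W_p$. An entry $\sum_u a_u\omega^u$ is given as a list of pairs $(u,a_u)$. All integers, including $p$ and the exponents $u$, are in binary. Let $T\ge1$ bound the norms of the entries, and let $E\subseteq\mathbb Z_p$ consist of $0$ and all exponents that occur.

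To *solve* (P) means to report that it is infeasible or unbounded, or to return an optimal basis. If $A$ has dependent rows, a basis includes a choice of a maximal independent set of rows.

**Definition.** The *width* $w(E)$ is the least value of $q(2d+1)$ over positive divisors $q$ of $p$ and integers $d\ge0$ and $a$ such that

$$E\subseteq\{\,ja+l\,p/q \bmod p:\ |j|\le d,\ 0\le l<q\,\}.\tag{1}$$

Taking $q=p$ and $d=0$ shows that $w(E)\le p$. The covering does not have to be supplied with the input.

**Proposition 3.1.** *A triple $(q,d,a)$ attaining $w(E)$, and a representation* (1) *of every exponent, can be found in time polynomial in $w(E)$ and the input length.*

**Proof.** Try the pairs $(q,d)$ with $q\mid p$ in increasing order of $q(2d+1)$. Put $p'=p/q$. Condition (1) says that every exponent is congruent modulo $p'$ to some $ja$ with $|j|\le d$.

If all exponents vanish modulo $p'$, take $a=0$. Otherwise fix $u\in E$ with $u\not\equiv0 \pmod{p'}$. Any valid $a$ satisfies $ja\equiv u\pmod{p'}$ for some $0<|j|\le d$. Each such congruence has at most $d$ solutions, which Euclid's algorithm finds. Test each candidate by listing its multiples $ja$. □

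We use the known algorithm for fields of small degree.

**Proposition 3.2** ([2, 6]). *Suppose the coefficients of* (P) *are real algebraic numbers, given by minimal polynomials and isolating intervals, that lie in a field of degree $\delta$. Then* (P) *can be solved on a Turing machine in time polynomial in $\delta$ and the input length.* □

The passage from an optimal primal–dual pair to an optimal basis is standard linear algebra [14]. The proposition applies in particular to real rational combinations of $\delta$th roots of unity, whose minimal polynomials and isolating intervals are computable in time polynomial in $\delta$ and their size.

Call $\begin{pmatrix}A&b\\ c^{\mathrm T}&0\end{pmatrix}$ the *bordered matrix* of (P).

**Proposition 3.3.** *Suppose that corresponding minors of the bordered matrices of two LPs have the same sign in $\{-,0,+\}$. Then both LPs are infeasible, both are unbounded, or both have an optimum. They have the same optimal bases.*

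**Proof.** The vanishing minors determine whether $Ax=b$ is consistent, and which submatrices are bases. By Cramer's rule, the basic variables and reduced costs of a basis are quotients of minors of the bordered matrix, up to signs depending only on the indices. Hence the two problems have the same primal feasible bases and the same dual feasible bases. A problem with consistent equations is feasible exactly when it has a primal feasible basis. It has an optimum exactly when some basis is both primal and dual feasible. □

Next we quote the two-logarithm case of the theorem of Baker and Wüstholz. The *height* of an algebraic number is the largest absolute value of a coefficient of its primitive integer minimal polynomial.

**Proposition 3.4** ([5]). *Let $\alpha_1,\alpha_2\notin\{0,1\}$ lie in a number field of degree at most $D$ and have heights at most $H_1,H_2$. Let $b_1,b_2$ be integers of absolute value at most $H_3$, where $H_1,H_2,H_3\ge\mathrm e$. If $\lambda=b_1\ln\alpha_1+b_2\ln\alpha_2\ne0$, with principal logarithms, then*

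$$\ln|\lambda|>-(32D)^8\ln H_1\,\ln H_2\,\ln H_3 .\qquad\square$$

**Proposition 3.5.** *Let $R$ be a nonzero integer polynomial of norm at most $H$ and degree at most $D$, where $D\ge2$. Let $\zeta^p=1$. Then every root $\rho\ne\zeta$ of $R$ satisfies*

$$|\rho-\zeta|\ge\mathrm e^{-\Gamma},\qquad \Gamma=2(32D)^8\ln(2^DH)\ln(3p).$$

**Proof.** We may assume that $|\rho-\zeta|\le1/2$, so $\rho\ne0$. If $\rho=1$, then $|\rho-\zeta|\ge2\sin(\pi/p)\ge4/p$, which suffices.

Otherwise let $\varepsilon=\ln(\rho/\zeta)$. Then $0<|\varepsilon|\le2|\rho-\zeta|\le1$. Since $\zeta^p=1$,

$$p\varepsilon=p\ln\rho+b_2\ln(-1)$$

for some integer $b_2$. Comparing imaginary parts gives $|b_2|\le p(\pi+1)/\pi\le2p$.

The minimal polynomial of $\rho$ divides $R$ in $\mathbb Z[z]$. Its Mahler measure is therefore at most $H$, and its coefficients are at most $2^DH$ in absolute value. Proposition 3.4, with $H_1=2^DH$, $H_2=\mathrm e$, and $H_3=3p$, gives $|p\varepsilon|>\mathrm e^{-\Gamma/2}$. Hence $|\rho-\zeta|>\mathrm e^{-\Gamma/2}/(2p)\ge\mathrm e^{-\Gamma}$. □

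**Theorem 3.1.** *With the encoding above,* (P) *can be solved on a Turing machine in time polynomial in $w(E)$ and the input length.*

**Proof.** Find $(q,d,a)$ by Proposition 3.1. Put

$$\zeta=\omega^a,\qquad \eta=\mathrm e^{2\pi\mathrm i/q},\qquad D=(m+1)w(E),$$

and let $p_0=p/\gcd(a,p)$ be the order of $\zeta$. Every coefficient is a combination of norm at most $T$ of the numbers $\eta^l\zeta^j$ with $|j|\le d$.

If $p_0\le2D^2$, the coefficients lie in $W_{p_0q}$, and Proposition 3.2 finishes the proof. Assume then that $p_0>2D^2$. The degree of $\zeta$ is $\varphi(p_0)\ge\sqrt{p_0/2}>D$.

*A family of real problems.* Write each coefficient as $g(\zeta)$, where $g$ is the Laurent polynomial over $\mathbb Z[\eta]$ obtained from (1). Replace it by $g(z)+\bar g(1/z)$, where the bar conjugates coefficients. For $|z|=1$ this equals $2\operatorname{Re}g(z)$. We thus have a real LP, denoted $\mathrm P(z)$, for each $z$ on the unit circle. Problem $\mathrm P(\zeta)$ is (P) with all data doubled.

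*Its minors.* Each minor $\mu(z)$ of the bordered matrix of $\mathrm P(z)$ is a combination of the terms $\eta^lz^j$, $|j|\le(m+1)d$, of norm at most

$$H_0=(2(m+1)T)^{m+1}.$$

Suppose $\mu$ is not identically zero. Let $R$ be the product of the conjugates of $z^{(m+1)d}\mu(z)$ under the Galois group of $\mathbb Q(\eta)$. Then $R$ is a nonzero integer polynomial. Its degree is at most $2(m+1)dq\le D$, and its norm is at most $H=H_0^{\,q}$.

Since $\zeta$ has degree greater than $D$, we have $R(\zeta)\ne0$. By Proposition 3.5, $\mu$ has no zero at distance less than $\mathrm e^{-\Gamma}$ from $\zeta$. The number $\Gamma$ is the same for all minors, and is polynomial in $w(E)$ and the input length.

*Moving the root of unity.* As $\zeta\neq-1$, the number $\tan(\pi a/p)$ is finite and has absolute value at most $p$. In time polynomial in $\Gamma$, compute a rational $t$ with $O(\Gamma)$ bits that is within $\mathrm e^{-\Gamma}/4$ of it. Put

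$$\zeta'=\frac{1+\mathrm it}{1-\mathrm it}.$$

This is a 2-Lipschitz function of $t$ with values on the unit circle, so $|\zeta'-\zeta|<\mathrm e^{-\Gamma}$. On the short arc from $\zeta$ to $\zeta'$, each minor is real and continuous, and it either vanishes identically or has no zero. Proposition 3.3 therefore applies to $\mathrm P(\zeta)$ and $\mathrm P(\zeta')$.

Finally, $\zeta'\in\mathbb Q(\mathrm i)$. The coefficients of $\mathrm P(\zeta')$ are thus rational combinations of $4q$th roots of unity, and they have polynomial size. We solve $\mathrm P(\zeta')$ by Proposition 3.2. □

The optimal vertex can be written down within the same bound, as quotients of members of $W_p$. Cramer's rule only requires determinants of matrices of polynomials of low degree in two variables standing for $\eta$ and $\zeta$.

**Proof of Theorem 2.1.** Let $a$ and $a'$ be the steps of the two progressions. After denominators are cleared, the real form of (C) has coefficients in $W_{4p}$ with exponents $j(4aa')+lp$, where $|j|\le f^2$. Its width is at most $4(2f^2+1)$, so Theorem 3.1 applies. □

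## 4. Iteration bounds for arbitrary objective and right-hand side

We now use the real-number model of [1]. The vectors $b$ and $c$ are arbitrary real vectors, and $A$ is a real matrix of rank $m\ge1$.

Let $\Theta$ be a finite set of complex numbers containing $1$, and suppose that each entry of $A$ is a combination of norm at most $T$ of $\Theta$. Let $\Theta^h$ be the set of products of $h$ members of $\Theta$, with $\Theta^0=\{1\}$. Put

$$L=\log\big((n+2)(mT)^m\big).$$

Apart from the term $\log(n+2)$, this is the representation size of [1].

**Definition.** The *scale* of a number $v\ne0$ is $\ell(v)=\lfloor\log|v|\rfloor$. For a set $X$, let $\operatorname{sc}(X)$ be the number of different scales of its nonzero members.

We begin with a version of Goemans' lemma [18].

**Proposition 4.1.** *Let $X$ be the set of combinations of norm at most $H$ of $N$ complex numbers, where $H\ge2$. Then $\operatorname{sc}(X)\le26N\log H$.*

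**Proof.** Choose one member of $X$ of each scale, and keep those whose scales have the more frequent parity. This leaves $t\ge\operatorname{sc}(X)/2$ numbers, each more than twice the preceding one in absolute value. Their $2^t$ subset sums are distinct, and each is a combination of norm at most $tH$. Counting coefficient vectors gives

$$2^t\le2^N\binom{\lfloor tH\rfloor+N}{N}\le\big(2\mathrm e(1+tH/N)\big)^N.$$

With $y=t/N$, it follows that $2^y\le2\mathrm e(1+y)H$. For $y\ge13$ we have $2\mathrm e(1+y)\le2^{y/2}$. Hence $y\le\max\{13,2\log H\}\le13\log H$. □

Coordinates of vertices are quotients, and counting numerators and denominators separately would square this bound. The next proposition avoids that loss.

**Definition.** A triple $(J,N,G)$ of positive integers is *admissible* if there are $N$ numbers of which every member of $\Theta^{Jm}$ is a combination of norm at most $G$, and if

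$$\Lambda:=26N(JL+\log G)\le2^J.$$

One may always take $G=1$ and $N=|\Theta^{Jm}|$ with $J$ large enough, because $|\Theta^h|$ grows polynomially in $h$.

Fix real numbers $g_0,\dots,g_m$. For $j\ge0$, let $X_j$ be the set of combinations of norm at most $2^{jL}$ of $\Theta^{jm}$. Let $Y_j$ be the set of combinations of norm at most $2^{jL}$ of the numbers $g_r\theta$, where $0\le r\le m$ and $\theta\in\Theta^{jm}$. Both sequences increase with $j$, and

$$X_1X_j\subseteq X_{j+1},\qquad Y_1X_j\subseteq Y_{j+1}.$$

**Proposition 4.2.** *Let $Q=\{y/v: y\in Y_1,\ v\in X_1,\ v\ne0\}$. For every admissible triple, $\operatorname{sc}(Q)\le8(m+1)\Lambda$.*

**Proof.** The members of $X_J$ are combinations of norm at most $2^{JL}G$ of $N$ numbers. The same holds for $Y_J$ with $(m+1)N$ numbers. By Proposition 4.1,

$$\operatorname{sc}(X_J)\le\Lambda\le2^J,\qquad \operatorname{sc}(Y_J)\le(m+1)\Lambda .$$

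Since $\operatorname{sc}(X_0)=1$, there is a $j<J$ with $\operatorname{sc}(X_{j+1})\le2\operatorname{sc}(X_j)$.

For each scale $\alpha$ of $Q$, fix a quotient $y_\alpha/v_\alpha$ of that scale. For each scale $\beta$ of $X_j$, fix a member $u_\beta$ of that scale. Consider the map

$$(\alpha,\beta)\ \longmapsto\ (e_1,e_2)=\big(\ell(y_\alpha u_\beta),\ \ell(v_\alpha u_\beta)\big).$$

Here $e_1$ is a scale of $Y_{j+1}$ and $e_2$ is a scale of $X_{j+1}$.

For nonzero $u$ and $v$ we have $\ell(uv)-\ell(u)-\ell(v)\in\{0,1\}$. Thus $\alpha$ is $e_1-e_2$ or $e_1-e_2-1$. Once $\alpha$ is known, $\beta$ is $e_2-\ell(v_\alpha)$ or $e_2-\ell(v_\alpha)-1$. The map is therefore at most four-to-one, and

$$\operatorname{sc}(Q)\operatorname{sc}(X_j)\le4\operatorname{sc}(Y_{j+1})\operatorname{sc}(X_{j+1})\le8(m+1)\Lambda\operatorname{sc}(X_j).\qquad\square$$

We turn to the interior point method. Let $s=c-A^{\mathrm T}y$ denote the dual slack. A strictly feasible pair $(x,s)$ is *well centered* if the vector with entries $x_is_i/\mu-1$, where $\mu=x^{\mathrm T}s/n$, has Euclidean norm at most $1/6$. When such a pair exists, (P) has an optimal value $v^*$, and the functions

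$$\phi_i(g)=\max\{x_i: Ax=b,\ x\ge0,\ c^{\mathrm T}x\le v^*+g\},\qquad g\ge0,$$

are finite, nondecreasing, concave, and piecewise linear. We quote a special case of [4, Theorem 1.4]. From now on, "the method" means the algorithm of that theorem.

**Proposition 4.3** ([4]). *Let a well-centered pair with duality gap $g^0$ be given. Suppose that for each $i$ there is a continuous piecewise linear function on $[0,g^0]$, with at most $t_i$ pieces, that lies between $\phi_i/2$ and $\phi_i$. Then the method finds a strictly complementary optimal pair in $O(\sqrt n\log(2n)\sum_it_i)$ iterations. Each iteration takes a number of real operations polynomial in $n$.* □

**Proposition 4.4.** *Suppose the nonzero coordinates of the vertices of the feasible region have at most $\sigma\ge1$ different scales. Then, from any well-centered pair, the method takes $O(n^{1.5}\sigma\log(2n))$ iterations.*

**Proof.** Fix $i$, and let $\Pi$ be the image of the feasible region under $x\mapsto(c^{\mathrm T}x-v^*,x_i)$. The region below the graph of $\phi_i$ is $\Pi+\operatorname{cone}\{(1,0),(0,-1)\}$. Its extreme points are $(0,\phi_i(0))$ and the breakpoints of $\phi_i$, and they are extreme points of $\Pi$. The preimage of each is a face of the feasible region, and so contains a vertex. Their nonzero ordinates thus have at most $\sigma$ scales.

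Group those extreme points with abscissa below $g^0$ by the scale of the ordinate, with one further group for ordinate zero. The groups are consecutive because $\phi_i$ is nondecreasing. Interpolate linearly through the first and last point of each group and the point $(g^0,\phi_i(g^0))$. This gives at most $2\sigma+2$ pieces.

On each piece, $\phi_i$ is linear or varies by a factor of less than two. The interpolant is therefore at least $\phi_i/2$, and by concavity it is at most $\phi_i$. Now apply Proposition 4.3. □

Call $K\ge1$ a *basis bound* if every entry of $B^{-1}A$ has absolute value at most $K$, for every basis $B$ of $A$.

**Theorem 4.1.** *Suppose that either a well-centered pair or a basis bound $K$ is given. Then, for every admissible triple,* (P) *is solved by the method, or found infeasible or unbounded, in*

$$O\big(n^{1.5}m\,N(JL+\log G)\log(2n)\big)$$

*iterations. This number does not depend on $b$, $c$, or $K$. The algorithm needs to know neither $\Theta$ nor the triple.*

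**Proof.** Take $g_r=b_r$ for $1\le r\le m$. The determinant of a basis is a combination of $\Theta^m$ of norm at most $m!\,T^m$, so it lies in $X_1$. By Cramer's rule, all coordinates of the vertices of (P) lie in $Q$. If a well-centered pair is given, Propositions 4.2 and 4.4 complete the proof.

Suppose instead that $K$ is given. We use the initialization of [22]. Find $u$ with $Au=b$, put $M=20K(1+\|u\|_1+\|c\|_1)$, and consider

$$(\mathrm P_M)\qquad\min\ c^{\mathrm T}x+M\mathbf 1^{\mathrm T}x'\quad\text{s.t.}\quad Ax-Ax'=b,\quad x+x''=2M\mathbf 1,\quad x,x',x''\ge0 .$$

Its dual slacks are $s=c-A^{\mathrm T}y-z$, $s'=M\mathbf 1+A^{\mathrm T}y$, and $s''=-z$.

*Starting point.* Take $x=x''=M\mathbf 1$, $x'=M\mathbf 1-u$, $y=0$, and $z=-M\mathbf 1$. The vector of complementary products is $M^2(\mathbf 1+\varepsilon)$ with $\|\varepsilon\|_1\le1/20$. This pair is well centered.

*Vertices.* At a vertex of $(\mathrm P_M)$, the columns $A_j$ with $0<x_j<2M$ and the columns $-A_j$ with $x'_j>0$ form an independent family. Extend the corresponding columns of $A$ to a basis $B$. Up to sign, these coordinates are components of

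$$B^{-1}\Big(b-2M\sum_{j:\,x_j=2M}A_j\Big).$$

Every other coordinate is $0$, or $2M$, or $2M$ minus one of these. Put $g_0=2M$. By Cramer's rule, each coordinate equals $y_0/\det B$, where $y_0$ is a combination of norm at most $(n+2)\,m!\,T^m$ of the numbers $g_r\theta$ with $\theta\in\Theta^m$. So all coordinates lie in $Q$, and Propositions 4.2 and 4.4 give the stated bound for $(\mathrm P_M)$.

*Recovering the answer.* Suppose (P) has an optimum, and let $x^*,y^*$ come from an optimal basis $B$. Since $x_B^*=B^{-1}Au$ and $y^{*\mathrm T}A=c_B^{\mathrm T}B^{-1}A$, we have

$$\|x^*\|_\infty\le K\|u\|_1<M,\qquad \|A^{\mathrm T}y^*\|_\infty\le K\|c\|_1<M.$$

Thus $x^*,y^*$, with $x'=0$ and $z=0$, give an optimal pair of $(\mathrm P_M)$ in which $s'>0$ and $x''>0$. By complementarity, every optimal pair of $(\mathrm P_M)$ then has $x'=0$ and $z=0$.

Conversely, an optimal pair with $x'=0$ and $z=0$ is optimal for (P). One run therefore either solves (P) or shows that it has no optimum. In the latter case, a second run with $c=0$ decides feasibility. □

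We now specialize to $W_p$. Let $E$ consist of $0$ and the exponents used in $A$ alone, and let $hE\subseteq\mathbb Z_p$ be the set of sums of $h$ members of $E$. Below, $\tilde O$ hides powers of the logarithms of $n,d,q,L$. It hides no dependence on $p$.

**Theorem 4.2.** *Let $A$ have real entries in $W_p$, let $p$ and $T$ be given, and let $b$ and $c$ be arbitrary real vectors. After $O(\log p)+n^{O(1)}$ preliminary operations, the method solves* (P), *or finds it infeasible or unbounded, within the following numbers of iterations.*

(i) *Let $J$ be the least positive integer with $2^J\ge26JL\,|(Jm)E|$. Then the number of iterations is*

$$O\big(n^{1.5}mJL\,|(Jm)E|\log(2n)\big).$$

*Here $|(Jm)E|\le p$ and $J=O(\log(2L\,|(Jm)E|))$.*

(ii) *Fix $k$. Suppose that for some $q\mid p$, some $d\ge1$, and some $a_1,\dots,a_k$, every member of $E$ has the form $j_1a_1+\dots+j_ka_k+l\,p/q$ with all $|j_i|\le d$. Then the number of iterations is*

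$$\tilde O\big(n^{1.5}m\,q\,(md)^kL\big).$$

*In particular, it is $\tilde O(n^{1.5}m^{k+1}L)$ if $A$ involves at most $k$ roots of unity other than $1$.*

**Proof.** Put $\Delta=(mT)^m$. By [1, Proposition 3.3], every basis satisfies $\Delta^{1-p}\le|\det B|\le\Delta$. Hence $K=\Delta^p$ is a basis bound, and repeated squaring computes it in $O(\log p+\log m)$ operations.

Apply Theorem 4.1 with $\Theta=\{\omega^u:u\in E\}$ and $G=1$. Since $|\Theta^h|=|hE|$, this gives (i); the estimate for $J$ follows from its minimality. In case (ii) we have $|hE|\le q(2hd+1)^k$, and so $J=O(\log(2qmdL))$. For the last assertion take $q=d=1$. □

**Proof of Theorem 2.2.** Write the members of $S$ as $s_i+ja$ and those of $U$ as $u_l+ta'$, where $1\le i,l\le r$ and $|j|,|t|\le f$. Their products are

$$s_iu_l+t(s_ia')+j(au_l)+jt(aa').$$

These are combinations of $(r+1)^2$ fixed residues, with coefficients at most $f^2$ in absolute value. Check the real form of (C) for consistency and delete dependent rows. It then satisfies Theorem 4.2(ii) over $W_{4p}$, with $k=(r+1)^2$, $q=4$, $d=f^2$, $T=2$, and $m\le n\le r(2f+1)$. □

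## 5. LP in radical and transcendental extensions

Adler and Beling treated square roots by embedding them in a ring $W_p$. Radicals of higher index generally have no such embedding, but the argument of Section 3 applies to them directly.

**Theorem 5.1.** *Let $\theta=\gamma^{a/p}$, where the positive rational $\gamma$ and the coprime integers $0<a<p$ are given in binary. Suppose that the entries of $A$, $b$, and $c$ are integer polynomials in $\theta$, given by their full lists of coefficients. Then* (P) *can be solved on a Turing machine in time polynomial in the input length.*

**Proof.** We may assume $\gamma\ne1$. Let $C\ge3$ bound its numerator and denominator, so that $1/C\le\theta\le C$. Let the entries have degree at most $d\ge1$ and norm at most $T$. Each minor of the bordered matrix is $R(\theta)$ for an integer polynomial $R$ of degree at most $D=(m+1)d$ and norm at most $H=((m+1)T)^{m+1}$.

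If $p\le D\log C$, then $\theta$ has degree at most $p$, and we use Proposition 3.2.

Otherwise $\theta$ has degree greater than $D$. To see this, suppose its degree is $j\le D$. All its conjugates have absolute value $\theta$, so $\theta^j$ is rational. Some prime occurs in $\gamma$ with an exponent $v$ satisfying $0<|v|\le\log C$. Then $p\mid vaj$, hence $p\mid vj$ and $p\le D\log C$, a contradiction.

Let $\rho$ be a real root of a nonzero $R$, with $|\rho-\theta|\le\theta/2$. Then $\rho\ne\theta$, and $\lambda=p\ln\rho-a\ln\gamma$ satisfies

$$0<|\lambda|\le2pC\,|\rho-\theta|.$$

If $\rho=1$, then $|\lambda|\ge1/C$. If not, Proposition 3.4 gives $\ln|\lambda|>-(32D)^8\ln(2^DH)\ln C\ln(3p)$.

We therefore have an explicit, polynomially bounded $\Gamma$ such that no nonzero $R$ has a real root within $\mathrm e^{-\Gamma}$ of $\theta$. Replace $\theta$ by a rational number within that distance, computed from $\theta=\exp((a/p)\ln\gamma)$. By Proposition 3.3, it suffices to solve the resulting rational LP. □

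The iteration bounds need no arithmetic assumption on the parameters.

**Theorem 5.2.** *Fix $k$, and let $\theta_1,\dots,\theta_k$ be real numbers. Let $A$ have rank $m$, with entries that are integer polynomials in the $\theta_i$ of total degree at most $d\ge1$ and norm at most $T$. Let $b$ and $c$ be real.*

(i) *Given a well-centered pair or any basis bound, the method takes $\tilde O(n^{1.5}m(md)^kL)$ iterations, uniformly in the $\theta_i$.*

(ii) *If neither is given, a number of iterations polynomial in $n$, $d$, and $L$ suffices, again uniformly in the $\theta_i$.*

(iii) *If the $\theta_i$ are fixed and generate a field of transcendence degree $\tau$, the bound in* (i) *may be replaced by $\tilde O(n^{1.5}m(md)^\tau(L+md))$, with constants depending on the $\theta_i$.*

**Proof.** (i) Let $\Theta$ be the set of monomials of degree at most $d$. Then $|\Theta^h|\le(hd+1)^k$, and Theorem 4.1 applies with $G=1$ and $J=O(\log(2mdL))$.

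(ii) We use the self-dual embedding [23], in the form given in [19]. Put $\tilde A=\binom{A}{-A}$, $\tilde b=\binom{b}{-b}$, and $\nu=2m+n+2$, and let

$$Z_0=\begin{pmatrix}0&\tilde A&-\tilde b\\-\tilde A^{\mathrm T}&0&c\\ \tilde b^{\mathrm T}&-c^{\mathrm T}&0\end{pmatrix},\qquad r=\mathbf 1-Z_0\mathbf 1,\qquad Z=\begin{pmatrix}Z_0&r\\-r^{\mathrm T}&0\end{pmatrix}.$$

With $g=(0,\dots,0,\nu)^{\mathrm T}$, the embedding is $\min\{g^{\mathrm T}z: Zz-w=-g,\ z,w\ge0\}$. The all-ones primal and dual vectors form a well-centered pair. A strictly complementary solution yields an optimal pair of (P) or shows that none exists. A second run with $c=0$ then decides feasibility.

Each coordinate of a vertex of the embedding is $\pm\nu$ times a quotient of minors of $Z$, or is zero. The matrix $Z$ has rank at most $2m+4$. Each of its entries is a combination of norm at most $\nu T$ of $\Theta$ and the entries of $b$ and $c$. The latter occur only in the last two rows and columns, so each term of a minor contains at most four of them.

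The minors are thus combinations of norm at most $(\nu^2T)^{2m+4}$ of at most $(n+m+1)^4|\Theta^{2m+4}|$ numbers. By Proposition 4.1, they have a polynomial number $\sigma_0$ of scales. The vertex coordinates have at most $4\sigma_0^2$ scales, and Proposition 4.4 applies.

(iii) By Noether normalization, $\mathbb Q[\theta_1,\dots,\theta_k]$ is generated as a module over a polynomial subring $\mathbb Q[t_1,\dots,t_\tau]$ by finitely many elements $v_1=1,v_2,\dots$. Put $\theta_0=1$. There are positive integers $C_0$ and $C$ such that each $C_0\theta_iv_j$ is a combination of norm at most $C$ of the numbers $t^\alpha v_l$ with $|\alpha|\le C$.

By induction on $h$, every monomial of degree at most $h$ in the $\theta_i$ is a combination of norm at most $C^h$ of the $O(h^\tau)$ numbers $C_0^{-h}t^\alpha v_l$ with $|\alpha|\le Ch$. Take $h=Jmd$. This gives an admissible triple with $N=O((Jmd)^\tau)$, $\log G=O(Jmd)$, and $J=O(\log(2mdL))$. Now apply Theorem 4.1. □

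For path-following from a given well-centered pair, the power $d^k$ in (i) cannot be lowered. This follows by rewriting the example of [3].

**Proposition 5.1.** *Let $k\ge1$, let $d\ge2$ be a power of two, and fix a wide neighborhood of the central path. There is an LP as in Theorem 5.2, with $T=1$ and $O(k\log d)$ variables, and a point on its central path from which every polygonal path to optimality within the neighborhood has at least $d^k$ segments.*

**Proof.** The problem $\mathrm{LW}_r(t)$ of [3] minimizes $x_1$ subject to $x_1\le t^2$, $x_2\le t$, $x_{2r-1},x_{2r}\ge0$, and

$$x_{2j+1}\le tx_{2j-1},\qquad x_{2j+1}\le tx_{2j},\qquad x_{2j+2}\le t^{1-2^{-j}}(x_{2j-1}+x_{2j})\qquad(1\le j<r).$$

It is proved there that, for $t$ large enough, a polygonal path in the wide neighborhood that reduces the normalized gap from $t^2$ to $1$ has at least $2^{r-1}$ segments.

Take $r=1+k\log d$, write $t=s^{d^k}$, and put $\theta_i=s^{d^{i-1}}$. Multiply the third constraint for each $j$ by $t^{2^{-j}}$. This only rescales a slack and its dual variable, and preserves the neighborhood. Every nonzero matrix entry is now $\pm1$ or $\pm s^{2^l}$ with $0\le l\le k\log d$. Each such $s^{2^l}$ is a power of some $\theta_i$ with exponent at most $d$. Finally, $2^{r-1}=d^k$. □

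## 6. Remarks

Theorem 3.1 allows one progression, whereas Theorem 4.2 allows a sum of any fixed number of them. Closing this gap requires progress on a problem that has nothing to do with optimization. The system

$$x=1+2\cos(2\pi a/p)+2\cos(2\pi a'/p),\qquad x\ge0,$$

is feasible exactly when a sum of five roots of unity is nonnegative. We know of no way to decide this in time polynomial in $\log p$, and the general lower bounds for such sums are exponentially small in $p$ [15]. Theorem 4.2 avoids the difficulty because it uses a lower bound only to choose $M$, whose size does not affect the number of iterations.

Theorem 5.2(iii) places the result of Adler and Beling in a larger family. Number rings are the case $\tau=0$. Over every finitely generated subring of the reals, the number of interior point iterations is polynomial in the dimension and in the degree and bit size of the matrix entries. It would be interesting to know whether a polynomial bound holds over $W_p$ when the number of distinct exponents is unbounded and $p$ is given in binary.

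## References

[1] I. Adler and P.A. Beling, "Polynomial algorithms for LP over a subring of the algebraic integers with applications to LP with circulant matrices," *Mathematical Programming* 57 (1992) 121–143.

[2] I. Adler and P.A. Beling, "Polynomial algorithms for linear programming over the algebraic numbers," *Algorithmica* 12 (1994) 436–457.

[3] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

[4] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, "Interior point methods are not worse than Simplex," *SIAM Journal on Computing* (2025); arXiv:2206.08810.

[5] A. Baker and G. Wüstholz, "Logarithmic forms and group varieties," *Journal für die reine und angewandte Mathematik* 442 (1993) 19–62.

[6] P.A. Beling, "Exact algorithms for linear programming over algebraic extensions," *Algorithmica* 31 (2001) 459–478.

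[7] D. Dadush, S. Huiberts, B. Natura and L.A. Végh, "A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix," *Proceedings of STOC* (2020); arXiv:1912.06252.

[8] D. Dadush, Z.K. Koh, B. Natura, N. Olver and L.A. Végh, "A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column," *Proceedings of STOC* (2024) 1561–1572.

[9] D. Dadush, B. Natura and L.A. Végh, "Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers," *Proceedings of FOCS* (2020); arXiv:2009.04942.

[10] C.S. Elder, "Square-root comparison, Turnpike, and exact semidefinite feasibility," arXiv:2611.34535 (2026).

[11] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica* 7 (1987) 49–65.

[12] L. Khachiyan, "A polynomial algorithm in linear programming," *Soviet Mathematics Doklady* 20 (1979) 191–194.

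[13] Y. Li, J. Tang and C. Fang, "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390 (2026).

[14] N. Megiddo, "On finding primal- and dual-optimal bases," *ORSA Journal on Computing* 3 (1991) 63–65.

[15] G. Myerson, "How small can a sum of roots of unity be?" *American Mathematical Monthly* 93 (1986) 457–459.

[16] OpenAI, preprint on strongly polynomial linear programming (2026), as described in [13].

[17] J. Ouaknine and J. Worrell, "Positivity problems for low-order linear recurrence sequences," *Proceedings of SODA* (2014) 366–379.

[18] T. Radzik, "Newton's method for fractional combinatorial optimization," *Proceedings of FOCS* (1992) 659–669.

[19] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization* (Wiley, Chichester, 1997).

[20] T. Tao and V. Vu, *Additive Combinatorics* (Cambridge University Press, Cambridge, 2006).

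[21] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research* 34 (1986) 250–256.

[22] S.A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming* 74 (1996) 79–120.

[23] Y. Ye, M.J. Todd and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* 19 (1994) 53–67.
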